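# Adaptive Filters Driven by Digital Signals: Conditions for Mixing, Worst-Case Rates of Convergence, and Tolerance to Noise and Implementation Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The theory of the normalized gradient adaptive filter rests on a mixing (persistent excitation) condition whose constant is normally taken as given. That constant is studied here when the input consists of $n$ consecutive samples of an integer signal bounded by $Q$, with no statistical assumption. For $n\to\infty$ and $\ln Q=o(n)$, every window of at least $c_0n\ln^5(3nQ)$ samples, where $c_0$ is an absolute constant, is shown to obey a dichotomy. Either the signal, apart from the ends of the window, is exactly a short sum of tones of rational frequency with polynomial amplitudes, or it excites every direction with energy at least**

$$\exp\Big\{-(2+o(1))\sqrt{2n\ln(Q\sqrt n)}\Big\}.$$

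**The standard bound for integer data has an exponent of order $n\ln(nQ)$. The new exponent is attained, including its constant, when $\ln n=o(\ln Q)$. For signals in which a run of $n-1$ samples is regularly continued in two ways, as at the end of a silence, $Q\sqrt n$ may be replaced by $Q$ whenever $Q\to\infty$, and this is again exact. In these two cases the same quantity determines the worst convergence time, noise gain and tolerance to implementation errors. The question of how long a digital signal can obey an exact linear recurrence without being such a sum of tones is shown to be equivalent to Lehmer's problem.**

## I. INTRODUCTION

WEISS AND MITRA [1] showed that the normalized gradient adaptive filter converges exponentially precisely when its input is "mixing," and that without mixing, arbitrarily small errors in the hardware can make it diverge. They also argued that a long filter fed with band-limited speech should be nearly or entirely nonmixing. Their guarantees therefore depend on a constant which the designer does not control.

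This paper asks how small that constant can be. For real-valued samples there is no limit. We show that for digital samples in a tapped delay line there is a floor, which only signals of a rigid arithmetic form can break, and we locate the floor.

### A. The Adaptation Algorithm

A *digital signal* is a sequence of integers $S(t)$ with $|S(t)|\le Q$, where $Q\ge1$ is an integer. The filter has $n\ge2$ taps, and we write $m=n-1$. Its input is

$$X(t)=[S(t),\cdots,S(t-m)]',\qquad x(t)=X(t)/\|X(t)\|,\tag{1}$$

with $x(t)=0$ if $X(t)=0$. The misalignment $r(t)$ is the unknown coefficient vector minus its estimate. As in [1, (84)], it obeys

$$r(t+1)=r(t)-Ke(t)\{x(t)+\epsilon(t)\},\qquad e(t)=r'(t)x(t)-s(t),\tag{2}$$

from any starting time $t_0\ge0$, with loop gain $0<K\le1$. The vector $\epsilon(t)$ is an error in the direction of the update. The scalar $s(t)$ includes measurement noise and errors in forming the output. Both are arbitrary subject to

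$$\|\epsilon(t)\|\le E_1,\qquad |s(t)|\le E_2 .$$

In the *ideal* filter $E_1=E_2=0$, and

$$\|r(t+1)\|^2=\|r(t)\|^2-K(2-K)e^2(t).\tag{3}$$

For a given signal and gain we use three measures of performance.

- The *halving time* $\theta$ is the least number of steps in which the ideal filter halves $\|r\|$, for every starting time and misalignment.
- The *noise gain* $G$ is the supremum of $\limsup\|r(t)\|/E_2$ when $E_1=0$.
- The *tolerance* $E^*$ is the supremum of those $E_1$ for which all solutions of (2) are bounded, whatever $E_2$ may be.

### B. Summary of Results

The terms used here are defined in Section I-E. Asymptotic statements refer to $n\to\infty$ with $\ln Q=o(n)$.

i) Consider any segment of at least $c_0n\ln^5(3nQ)$ samples. Unless its core is cyclotomic of order $O(n\ln 3nQ)$, it excites every direction with energy at least $\exp\{-(2+o(1))\sqrt{2n\ln(Q\sqrt n)}\}$. This follows from Propositions 1 and 3, which hold for all $n$ and $Q$.

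ii) After a branch, $Q\sqrt n$ may be replaced by $700Q\ln 8Q$. Every digital signal which is not eventually periodic has arbitrarily late branches (Proposition 2).

iii) Some signals have frequent branches and no long cyclotomic segments, and yet excite one direction with amplitude at most $\exp\{-(1-o(1))\sqrt{2n\ln q}\}$, where $q=2(Q+1)/3$ (Proposition 4). Periodic signals can be exponentially weak while still mixing, so an exception in i) is unavoidable.

iv) A digital segment which obeys an exact recurrence of order less than $N$ has a cyclotomic core once it is long enough. A length of order $N\ln NQ$ always suffices if and only if Lehmer's conjecture is true (Proposition 5).

v) The Theorem in Section IV-C concerns windows of length $T\ge c_0n\ln^5(3nQ)$ with $\ln T=o(\sqrt n)$. It shows that the worst values of $\frac12\ln K\theta$, $\ln G$ and $\ln(1/E^*)$ are all asymptotic to

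$$\sqrt{2n\ln Q}.$$

This holds over $T$-irregular signals if $\ln n=o(\ln Q)$, and over $T$-branching signals if $Q\to\infty$.

For fixed $Q$ our bounds do not meet. They differ by a constant factor in the exponent for $T$-branching signals, and by a factor of order $\sqrt{\ln n}$ for $T$-irregular signals.

### C. Applications

The model covers transversal echo cancellers and equalizers with fixed-point input. It also covers companded input, since the decoded samples are integers. Propositions 1–3 concern only the data, so they also bound the conditioning of least-squares identification and linear prediction. Proposition 1 extends to several delay lines, as used in multichannel and equation-error identification.

### D. Known Theoretical Results

Convergence under mixing is established in [1], and drift in its absence is studied in [1], [2]. The spectral-line criterion [3] decides whether a stationary input is exciting but gives no level of excitation. Recent quantitative work transfers an assumed level through a linear system [4], or obtains tight rates from the singular values of the data [5].

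For integer data the standard estimate comes from a determinant. A nonsingular matrix $\sum X(t)X'(t)$ with $T$ terms has determinant at least one and trace at most $nTQ^2$. Its least eigenvalue is therefore at least $(nTQ^2)^{-m}$. We know of no earlier bound that is subexponential in $n$ for general finite segments of digital signals.

The closest results are in harmonic analysis. Szegő and Helson showed that a finitely valued sequence with a gap in its spectrum is periodic. Borichev, Sodin and Weiss [6], who review that work, extended it to stationary processes whose linear prediction errors are square summable. Those theorems concern infinite sequences. Their idea of recovering a sample from its predecessors motivates our use of branches.

Borwein, Erdélyi and Kós [7], [8] bounded polynomials with restricted coefficients on arcs and intervals. Exponents of order $\sqrt n$ occur there, and Section II-C borrows the use of a contour inside the unit disk from that work. The trade between word length and the depth of a spectral null is familiar in noise shaping [9], [10].

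Several tools are classical. Integer determinants have been used to force recurrences since Borel, Pólya and Pisot; see [11]. Conformal mapping is an established source of polynomial inequalities [12]. Our construction combines Dolph's window [13] with the geometry of numbers of Vaaler and Bombieri [14], [15].

### E. The Mixing Condition

The input is *mixing with constants $(T,a)$*, where $a>0$, if for every unit vector $d$ and every $t_0\ge0$

$$\sum_{t=t_0}^{t_0+T-1}\{d'x(t)\}^2\ge a.\tag{4}$$

Necessarily $a\le T$. In the notation of [1], $a=\alpha T$. We identify $d$ with the polynomial $d(z)=\sum_{j=0}^m d_jz^j$.

A *segment* is a finite run of consecutive samples. Fix $N\ge2$. A segment has *full rank* if its blocks of $N$ consecutive samples span $R^N$, and is *singular* otherwise. Its *core* is what remains when $N$ samples are removed from each end. It is *cyclotomic of order less than $N$* if on it

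$$S(t)=\sum_j p_j(t)\zeta_j^{\,t},\qquad \sum_j(1+\deg p_j)<N,\tag{5}$$

where the $\zeta_j$ are roots of unity and the $p_j$ are polynomials. Equivalently, it obeys a recurrence of order less than $N$ whose characteristic roots are roots of unity. Silence, ramps and periodic signals with few harmonics are examples.

A *branch* is a pair of times $t_1,t_2$ such that

$$S(t_1-j)=S(t_2-j)\quad(1\le j\le m),\qquad S(t_1)\ne S(t_2).$$

The end of any silence of $n$ samples provides a branch.

Put

$$\ell=\ln 3nQ,\qquad N_0=\lceil n(1+\ell)\rceil,\qquad T_0=c_0n\ell^5,\tag{6}$$

where $c_0\ge84$ is an absolute constant fixed in Section II-D. A signal is *$T$-irregular* if no segment of length at least $T/2$ is cyclotomic of order less than $N_0$. It is *$T$-branching* if every $T$ consecutive times include both members of a branch.

All our bounds involve the increasing function

$$\Lambda(y)=m\cosh^{-1}(y^{1/m}),\qquad y\ge1.$$

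From $\ln\cosh u\le u^2/2$ and $\cosh^{-1}e^v=v+\ln(1+\sqrt{1-e^{-2v}})$ we have

$$\sqrt{2m\ln y}\le\Lambda(y)\le\ln y+\min\{\sqrt{2m\ln y},\ m\ln2\}.\tag{7}$$

## II. LOWER BOUNDS ON THE EXCITATION

Integrality limits the total deficiency of excitation, summed logarithmically over all directions. The standard estimate allows the whole deficiency to fall on one direction. In a delay line this cannot happen, because the shifts of a weak direction are also weak. The lemma below measures the resulting cost.

### A. Preliminaries on Polynomials

The Mahler measure $M(R)$ of a polynomial $R$ is the modulus of its leading coefficient times the moduli of its zeros outside the unit disk. Let $\Gamma_k(\tau)$ be the $k\times k$ Toeplitz matrix of Fourier coefficients of a function $\tau$ on the unit circle. Then

$$\det\Gamma_k(|R|^2)\ge M(R)^{2k}.\tag{8}$$

To see this, replace each factor $z-b$ of $R$ with $|b|<1$ by $1-\bar bz$. This preserves $|R|$ on the circle and gives a constant term of modulus $M(R)$. The determinant equals $\det BB^*$, where the rows of $B$ are the coefficient vectors of $R,zR,\cdots,z^{k-1}R$. The first $k$ columns of $B$ form a triangular matrix, so the Cauchy–Binet formula gives (8).

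If $\deg d\le m$ and $\gamma>0$, the Fejér–Riesz theorem gives a polynomial $p$ of degree at most $m$, without zeros in the closed unit disk, such that

$$|p|^2=1+\gamma|d|^2\quad\text{on the circle}.\tag{9}$$

Then $M(p)=|p(0)|$, and $|p|\ge1$ throughout the disk by the minimum principle.

*Lemma:* If $\deg p\le m$ and $|p|\ge1$ on the closed unit disk, then

$$\max_{|z|=1}|p(z)|\le\exp\Lambda(|p(0)|).\tag{10}$$

*Proof:* Let $y=|p(0)|$ and $F(z)=z\,p(z)^{-2/m}$, with any analytic branch of the power. Then $|F(z)|\le|z|$ and $|F'(0)|=y^{-2/m}$. Each zero $b$ of $p$ lies outside the disk, so $\operatorname{Re}\{z/(z-b)\}<1/2$ inside it. Hence

$$\operatorname{Re}\frac{zF'(z)}{F(z)}=1-\frac2m\sum_b\operatorname{Re}\frac z{z-b}>0 .$$

Thus $F$ is starlike, and in particular univalent [16, Ch. 2].

Koebe's growth theorem [16, Ch. 2] states that a univalent function $\phi$ on the disk with $\phi(0)=0$ satisfies $|\phi(z)|\ge|\phi'(0)||z|/(1+|z|)^2$. Following Pick, we apply it to $\phi=F/(1+\sigma F)^2$ with $|\sigma|=1$. This function is univalent because $w/(1+\sigma w)^2$ is univalent in the disk. For a given $z$ choose $\sigma$ so that $\sigma F(z)=|F(z)|$. Then

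$$\frac{|F(z)|}{(1+|F(z)|)^2}\ge y^{-2/m}\frac{|z|}{(1+|z|)^2}.$$

Let $z$ tend to a point of the circle, and write $|p|=e^{mu}$ there. The left side tends to $1/(4\cosh^2u)$ and the right side to $y^{-2/m}/4$. Hence $\cosh u\le y^{1/m}$, which is (10). □

### B. Segments of Full Rank

Let $N\ge n$ and suppose that a segment has full rank. For a unit vector $d$ put

$$\lambda=\sum_t\{d'X(t)\}^2,$$

where the sum is over the vectors $X(t)$ contained in the segment. Let $D$ be the $(N-m)\times N$ matrix whose rows are the successive shifts of $d'$. If $Y=[S(t),\cdots,S(t-N+1)]'$ is a block of the segment, the entries of $DY$ are $d'X(t),\cdots,d'X(t-N+n)$. Therefore

$$\|Y\|^2\le NQ^2,\qquad\|DY\|^2\le\lambda .$$

Since the blocks span $R^N$, we have $\lambda>0$. Set $\gamma=NQ^2/\lambda$.

Let $H$ have $N$ independent blocks as its columns. It is an integer matrix, so $|\det H|\ge1$. Hadamard's inequality gives

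$$\det(I+\gamma D'D)\le\det\{H'(I+\gamma D'D)H\}\le(2NQ^2)^N.\tag{11}$$

On the other hand, with $p$ as in (9),

$$\det(I+\gamma D'D)=\det(I+\gamma DD')=\det\Gamma_{N-m}(|p|^2)\ge|p(0)|^{2(N-m)}\tag{12}$$

by (8). Comparing (11) and (12),

$$|p(0)|\le y_1\triangleq\big(Q\sqrt{2N}\big)^{N/(N-m)}.\tag{13}$$

The mean of $|p|^2$ on the circle is $1+\gamma$, so the Lemma gives $\gamma\le e^{2\Lambda(y_1)}$. Since $\|X(t)\|^2\le NQ^2$, we have proved the following.

*Proposition 1:* If a segment of a digital signal has full rank for some $N\ge n$, then for every unit vector $d$

$$\sum_t\{d'X(t)\}^2\ge NQ^2e^{-2\Lambda(y_1)},\qquad\sum_t\{d'x(t)\}^2\ge e^{-2\Lambda(y_1)},\tag{14}$$

where the sums are over the input vectors contained in the segment.

For $N=n$ the exponent is of the classical order $n\ln nQ$. For $N=2n$ and $\ln Q\le n$ it is already of order $\sqrt{n\ln nQ}$.

The hypothesis is purely algebraic, and full rank modulo two implies it. For example, suppose the samples are odd exactly at the multiples of $N$. Then every segment of $2N-1$ samples has full rank, whatever the higher bits may be.

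The proof also applies to $c$ digital signals with $n$ taps each, provided their stacked blocks span $R^{cN}$. Take $D=[D_1,\cdots,D_c]$, $\gamma=cNQ^2/\lambda$ and $|p|^2=1+\gamma\sum_i|d_i|^2$. The second inequality in (14) follows with $y_1=(Q\sqrt{2cN})^{cN/(N-m)}$.

### C. Signals with a Branch

The factor $\sqrt{N}$ in (13) comes from Hadamard's inequality. A branch allows us to avoid it. Put

$$y_2=700\,Q\ln8Q,\qquad J=\lceil n\{\Lambda(y_2)+\ln3n\}\rceil.\tag{15}$$

Let $t_1,t_2$ be a branch and $d$ a unit vector. Let $\delta_0$ be the largest value of $|d'X(t_i+k)|$ for $i=1,2$ and $0\le k<J$, and set

$$\delta_1=\max\{\delta_0,\ Q\sqrt n\,e^{-J/n}\}.$$

Consider

$$f(z)=\sum_{k=0}^{J-1}\{S(t_1+k)-S(t_2+k)\}z^k,\qquad g(z)=d(z)f(z).$$

We have $|f(0)|\ge1$, and the coefficients of $f$ are bounded by $2Q$. Because the $m$ samples before $t_1$ and $t_2$ agree, the $k$th coefficient of $g$ is $d'X(t_1+k)-d'X(t_2+k)$ for $k<J$. The later coefficients are bounded by $2Q\sqrt n$.

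The mean of $|d|^2$ on the circle of radius $e^{-1/n}$ is at least $e^{-2}$. Choose $z_0$ on that circle with $|d(z_0)|\ge e^{-1}$. For $|z|<1$,

$$|f(z_0z)|\le\frac{2Q}{1-|z|},\qquad|g(z_0z)|\le\frac{2\delta_1}{1-|z|}.\tag{16}$$

Now let $0<\eta<1/2$ and substitute $z=\eta+(1-\eta)w$. When $|w|=1$ and $w\ne1$, we have $1-|z|^2=\eta(1-\eta)|1-w|^2$, and hence

$$\frac{|1-z|^2}{1-|z|}\le\frac2\eta.\tag{17}$$

Put $F(w)=(1-z)^2f(z_0z)$. Apply (9) in the variable $w$ to obtain $p$ with

$$|p(w)|^2=1+(Q/\delta_1)^2|d(z_0z)|^2,\qquad|w|=1 .$$

By (16) and (17), $|Fp|^2\le32Q^2/\eta^2$ on the circle, and therefore in the disk. At $w_0=-\eta/(1-\eta)$ we have $z=0$ and $|F(w_0)|\ge1$. Thus $|p(w_0)|\le6Q/\eta$.

The function $\ln|p|$ is harmonic and nonnegative, so Harnack's inequality gives

$$\ln|p(0)|\le\frac{1+|w_0|}{1-|w_0|}\ln|p(w_0)|\le\frac{\ln(6Q/\eta)}{1-2\eta}.$$

Take $\eta=1/(2+v)$ with $v=\ln8Q>2$. Then $1/(1-2\eta)=1+2/v$, $6Q/\eta\le12Qv$, and $\ln(6Q/\eta)\le2v$. It follows that $|p(0)|\le12e^4Qv\le y_2$.

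The Lemma now gives $Q/(e\delta_1)\le|p(1)|\le e^{\Lambda(y_2)}$, that is, $\delta_1\ge Qe^{-1-\Lambda(y_2)}$. By (15), the second term in the definition of $\delta_1$ is smaller than this bound. The bound therefore holds for $\delta_0$.

Finally, suppose a signal has no branch beyond some time. From then on each sample is a function of the preceding $m$, so the signal is eventually periodic. We collect these conclusions.

*Proposition 2:* Let $t_1,t_2$ be a branch of a digital signal. For every unit vector $d$ there is a time $t$ in $[t_1,t_1+J)\cup[t_2,t_2+J)$ with

$$|d'X(t)|\ge Qe^{-1-\Lambda(y_2)}.\tag{18}$$

If the signal is not eventually periodic, (18) holds for infinitely many $t>0$. If it is $T$-branching, the input is mixing with constants $(T+J,\ e^{-2-2\Lambda(y_2)}/n)$.

### D. Singular Segments

It remains to describe the segments to which Proposition 1 does not apply. Consider a singular segment of length $T>4N$. Some nonzero rational vector is orthogonal to all its blocks. Deleting the zeros at the two ends of this vector gives a recurrence of order less than $N$, with nonzero extreme coefficients, which holds throughout the core.

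Use this recurrence to extend the core to a two-sided rational sequence $\tilde S$. Let $R$ be the minimal polynomial of $\tilde S$, scaled to have coprime integer coefficients. Its degree $\rho$ is less than $N$, and $R(0)\ne0$. If $\rho=0$, the core is zero. Suppose $\rho\ge1$.

For $k>\rho$, let $\mathcal L_k$ be the lattice of integer sequences of length $k$ that obey the recurrence $R$. It has rank $\rho$. It is the integer kernel of the matrix $B$ whose $k-\rho$ rows are the shifts of the coefficients of $R$.

The determinant of the integer kernel of a matrix of full row rank is $\sqrt{\det BB'}$ divided by the greatest common divisor of the maximal minors [17, Ch. I]. Here that divisor is one. Indeed, $R$ is nonzero modulo every prime, so its shifts remain independent modulo every prime. By (8),

$$\det\mathcal L_k=\{\det\Gamma_{k-\rho}(|R|^2)\}^{1/2}\ge M(R)^{k-\rho}.\tag{19}$$

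Take $k=T-2N-\rho+1$. The core contains $\rho$ consecutive blocks of length $k$, and they belong to $\mathcal L_k$. They are independent, because a vanishing combination would vanish identically by the recurrence and contradict the minimality of $R$. Each has norm at most $Q\sqrt T$, so $\det\mathcal L_k\le(Q\sqrt T)^\rho$. Since $k-\rho>T-4N$,

$$(T-4N)\ln M(R)\le N\ln(Q\sqrt T).\tag{20}$$

Let $\mu_N$ be the least positive value of $\ln M$ among integer polynomials of degree less than $N$. Dobrowolski's theorem [18] implies that

$$\mu_N\ge c_1/\ln^3(3N)\tag{21}$$

for an absolute constant $c_1>0$. Suppose that

$$(T-4N)\mu_N>N\ln(Q\sqrt T).\tag{22}$$

Then (20) forces $M(R)=1$. By Kronecker's theorem, all zeros of $R$ are roots of unity.

For the values in (6), we have $N_0\le3n\ell$ and $\ln3N_0\le3\ell$. Writing $T=un\ell^5$ with $u\ge84$, we also have $T-4N_0\ge T/2$ and $\ln(Q\sqrt T)\le\ell(4+\ln u)$. By (21), condition (22) holds if $c_1u>162(4+\ln u)$. We fix $c_0$ so that this is true for all $u\ge c_0$.

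*Proposition 3:* A singular segment of a digital signal whose length $T$ satisfies (22) has a core which is cyclotomic of order less than $N$. In particular, let $N=N_0$ and $T\ge T_0$. Then every segment of length $T$ either satisfies (14) or has such a core, and every $T$-irregular signal is mixing with constants $(T,\ e^{-2\Lambda(y_1)})$.

Taking expectations gives a statistical version. For a stationary digital signal, the least eigenvalue of $E\{X(t)X'(t)\}$ is at least $(N_0Q^2/T)e^{-2\Lambda(y_1)}$ times the probability that the core is not cyclotomic of order less than $N_0$.

## III. SIGNALS WHICH EXCITE LEAST

We use Vaaler's theorem [14]: if a real matrix $A$ has $k$ columns and they are independent, there is a nonzero integer vector $P$ with

$$\|AP\|_\infty\le(\det A'A)^{1/2k}.\tag{23}$$

Throughout this section $q=2(Q+1)/3>1$.

### A. Construction

Let $C_m$ be the Chebyshev polynomial of degree $m$, and let $\xi=q^{1/m}$. Define the real polynomial $b(z)$ of degree $m$ by

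$$b(e^{i\omega})=e^{im\omega/2}C_m\{\xi\cos(\omega/2)\}.$$

Since $b(1)=\cosh\Lambda(q)$, its coefficient vector satisfies

$$\|b\|\ge e^{\Lambda(q)}/(2\sqrt n).\tag{24}$$

For real $v$ put

$$\chi(v)=\cosh^{-1}\max(1,|v|)=\frac1\pi\int_0^\pi\ln|2v-2\cos\psi|\,d\psi,$$

and let $u(\omega)=m\chi\{\xi\cos(\omega/2)\}$. Then $|b(e^{i\omega})|\le e^{u(\omega)}$. The function $u$ is nonnegative, even, and nonincreasing on $[0,\pi]$, with $u(0)=\Lambda(q)$. Interchanging the integrations shows that its mean is

$$\frac m\pi\int_0^\pi\chi(\xi\cos\phi)\,d\phi=\frac m\pi\int_0^\pi\{\ln\xi+\chi(\xi^{-1}\cos\psi)\}\,d\psi=\ln q.\tag{25}$$

Let $L=\lceil17n\ln(2Q+2)\rceil$. Let $A$ map $P\in R^L$ to the pair consisting of $P$ and its full convolution $b*P$. Then $A'A$ is a principal submatrix of the circulant of order $L+m$ with eigenvalues

$$1+|b(e^{i\omega_j})|^2,\qquad\omega_j=2\pi j/(L+m).$$

These eigenvalues are at least one, so by interlacing $\det A'A$ is at most their product.

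Represent the $\omega_j$ in $(-\pi,\pi]$. For $\omega_j\ne0$, the value $u(\omega_j)$ is at most the mean of $u$ over the adjacent grid cell on the side of the origin. These cells are disjoint. Using (25), and then (7),

$$\begin{aligned}\ln\det A'A&\le(L+m)\ln(2q^2)+2\Lambda(q)\\&\le L\ln(2q^2)+n\ln(8q^2)\\&<2L\ln(Q+1)-L\ln(9/8)+2n\ln(2Q+2)\\&<2L\ln(Q+1).\end{aligned}$$

The last step uses $17\ln(9/8)>2$. By (23) there is a nonzero integer block $P$ with

$$\|P\|_\infty\le Q,\qquad\|b*P\|_\infty<Q+1.\tag{26}$$

Form a signal from consecutive frames, each consisting of $N_0$ zeros followed by $\pm P$. Choose a sequence of signs which is not eventually periodic. The signal is then not eventually periodic either.

Each $X(t)$ meets at most one copy of $P$, and $\|X(t)\|\ge1$ unless $X(t)=0$. With $d=b/\|b\|$, (24) and (26) give

$$|d'x(t)|\le|d'X(t)|\le\delta\triangleq2\sqrt n\,(Q+1)e^{-\Lambda(q)}\quad\text{for all }t.\tag{27}$$

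A frame has at most $21n\ell$ samples, so a segment of length at least $T_0/2$ contains a whole frame. Such a segment is not cyclotomic of order less than $N_0$, because a sequence of the form (5) which vanishes at $N_0$ consecutive times vanishes identically. Also, the first nonzero sample of each frame forms a branch with the time just before it.

*Proposition 4:* For all $n\ge2$ and $Q\ge1$ there are a digital signal and a unit vector $d$ satisfying (27). The signal is not eventually periodic, and it is both $T$-irregular and $T$-branching for every $T\ge T_0$.

### B. Periodic Signals

It would not be enough to exclude only the signals which fail to mix. Let $n$ be a power of two and $\zeta=e^{i\pi/n}$. Let $d$ and $\tilde d$ be the orthonormal vectors with entries $\sqrt{2/n}\cos(\pi j/n)$ and $\sqrt{2/n}\sin(\pi j/n)$, $0\le j<n$.

Apply (23) to the identity matrix with the two additional rows $q^{n/2}d'$ and $q^{n/2}\tilde d'$. The right side is $(1+q^n)^{1/n}\le\sqrt2\,q<Q+1$. We obtain a nonzero integer block $P$, bounded by $Q$, with

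$$\sqrt{2/n}\,\Big|\sum_jP_j\zeta^j\Big|\le\sqrt2\,(Q+1)q^{-n/2}.$$

Extend $P$ by the rule $S(t+n)=-S(t)$. Since $z^n+1$ is irreducible, it is the minimal polynomial of $S$, and the input is mixing. But $S(t)\zeta^t$ has period $n$, so $|\sum_j\zeta^{-j}S(t-j)|$ does not depend on $t$. Hence

$$|d'X(t)|\le\sqrt2\,(Q+1)q^{-n/2}\quad\text{for all }t.$$

This signal is mixing, yet its excitation is exponentially small in $n$.

### C. The Length of the Window

Lehmer's conjecture asserts that $\inf_N\mu_N>0$. If it holds, then (22) is satisfied for all $T\ge CN\ln NQ$, with an absolute constant $C$.

Conversely, let $R$ be an irreducible integer polynomial with coprime coefficients, degree $\rho\ge1$ and $M(R)>1$. Put $N=\rho+1$. Szegő's limit theorem [19] states that $\{\det\Gamma_k(|R|^2)\}^{1/k}\to M(R)^2$ as $k\to\infty$. Apply (23) to a basis of the lattice in (19). As $Q\to\infty$, we obtain nonzero integer solutions of the recurrence $R$, bounded by $Q$, of length

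$$(1-o(1))\,\frac{\rho\ln Q}{\ln M(R)}.\tag{28}$$

These segments are singular. Suppose that one has a core of at least $2N$ samples which is cyclotomic of order less than $N$. Extend that core once by $R$ and once by (5). The two extensions coincide, because their difference obeys a recurrence of order less than $2N$. The two characteristic polynomials have no common zero, so the solution vanishes, which is a contradiction.

Thus, if the length $CN\ln NQ$ always forces a cyclotomic core, (28) gives $\ln M(R)\ge\rho/(CN)\ge1/(2C)$. Since $M$ is multiplicative, Lehmer's conjecture follows.

*Proposition 5:* Lehmer's conjecture is equivalent to the following statement. There is a constant $C$ such that, for all $N\ge2$ and $Q\ge1$, every singular digital segment of length at least $CN\ln NQ$ has a core which is cyclotomic of order less than $N$.

## IV. CONVERGENCE, NOISE AND IMPLEMENTATION ERRORS

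### A. Upper Bounds

The bounds of [1] on the effects of noise grow as $1/a$. To obtain the right exponent we need $1/\sqrt a$, which an energy estimate of the usual kind provides. Assume (4) and

$$E_1^2\le a/(2000T^3).\tag{29}$$

In particular $\|x+\epsilon\|\le1.2$. With $w=s+r'\epsilon$, equation (2) gives

$$\|r(t+1)\|^2-\|r(t)\|^2=-2Ke^2-2Kew+K^2e^2\|x+\epsilon\|^2\le-\tfrac14Ke^2+4Kw^2.\tag{30}$$

Consider the window of $T$ steps starting at $t_0$. Let $r_0=r(t_0)$, and let $V^2$ be the sum of $e^2(t)$ over the window. Within the window $\|r(t)-r_0\|\le1.2\sqrt T\,V$. Since $r_0'x=e+s+(r_0-r)'x$, condition (4) gives $\sqrt a\,\|r_0\|\le2.2TV+\sqrt T\,E_2$. Hence

$$a\|r_0\|^2\le10T^2V^2+2TE_2^2.\tag{31}$$

Also $w^2\le3E_2^2+3E_1^2\|r_0\|^2+4.32E_1^2TV^2$. Summing (30), and using (29) and $a\le T$,

$$\|r(t_0+T)\|^2\le\Big(1+\frac{0.006Ka}{T^2}\Big)\|r_0\|^2-\frac K5V^2+12KTE_2^2 .$$

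Substitution of (31) yields

$$\|r(t_0+T)\|^2\le\Big(1-\frac{Ka}{100T^2}\Big)\|r_0\|^2+13KTE_2^2.\tag{32}$$

Iterating (32), we obtain

$$K\theta\le\frac{140\,T^3}a,\qquad G\le\frac{37\,T^{3/2}}{\sqrt a},\qquad\frac1{E^*}\le\frac{45\,T^{3/2}}{\sqrt a}.\tag{33}$$

Inequality (32) uses (4) on only one window. It therefore gives a bound for the ideal filter with an arbitrary digital signal. Take $N=N_0$ and $T\ge T_0$. If $[t_0,t)$ contains $\nu$ disjoint segments of length $T$ whose cores are not cyclotomic of order less than $N_0$, then (3), (32) and Proposition 3 give

$$\|r(t)\|^2\le\Big(1-\frac{Ke^{-2\Lambda(y_1)}}{100T^2}\Big)^{\nu}\|r(t_0)\|^2 .$$

### B. Lower Bounds

Take the signal and the vector $d$ of Proposition 4. The input is mixing by Proposition 3.

*1) Convergence:* Start the ideal filter at $r(0)=d$. By (3), $\sum e^2\le1/K$. Schwarz's inequality and (27) give

$$\|r(t)\|\ge d'r(t)=1-K\sum_{j<t}e(j)\,d'x(j)\ge1-\delta\sqrt{Kt}.$$

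*2) Noise:* Let $\epsilon=0$ and $s(t)=E_2\,d'x(t)/\delta$, so that $|s|\le E_2$. Then $r(t)-E_2d/\delta$ obeys the ideal recursion and tends to zero. This noise exactly imitates a different unknown system, so no other algorithm could distinguish the two.

*3) Errors in the Update:* Let $s=0$ and $\epsilon(t)=-2\{d'x(t)\}d$, so that $\|\epsilon\|\le2\delta$. Then $x+\epsilon=Ux$, where $U=I-2dd'$ is a reflection. The quantity $\Phi=-r'Ur$ satisfies $\Phi\le\|r\|^2$ and

$$\Phi(t+1)-\Phi(t)=2Ke^2-K^2e^2x'Ux\ge Ke^2 .$$

The derivation of (31) used (29) only through $\|x+\epsilon\|\le1.2$, which holds here. Hence

$$\Phi(t+T)\ge\Big(1+\frac{Ka}{10T^2}\Big)\Phi(t).$$

If $r(0)=d$, then $\Phi(0)=1$ and the filter diverges exponentially, although there is no noise.

Together the three examples give

$$K\theta\ge\frac1{4\delta^2},\qquad G\ge\frac1\delta,\qquad\frac1{E^*}\ge\frac1{2\delta}.\tag{34}$$

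### C. Dependence on Filter Length and Word Length

Let $n\to\infty$ with $\ln Q=o(n)$ and $\ln T=o(\sqrt n)$. For $N=N_0$ we have $N/(N-m)\le1+1/\ell$, so $\ln y_1=(1+o(1))\ln(Q\sqrt n)$. By (7),

$$\Lambda(y)=(1+o(1))\sqrt{2n\ln y}\qquad\text{for }y=y_1,\ y_2,\ q.$$

The logarithms of $n$, $Q+1$, $T$ and $J$ are negligible beside each of these three quantities. We now insert Propositions 2 and 3 into (33), and (27) into (34). This gives our main result.

*Theorem:* Let $n\to\infty$, and let $Q\ge1$ and $T\ge T_0$ depend on $n$ so that $\ln Q=o(n)$ and $\ln T=o(\sqrt n)$. Let $W$ denote any one of

$$\tfrac12\ln K\theta,\qquad\ln G,\qquad\ln(1/E^*).$$

The following hold uniformly in the signal and in $0<K\le1$.

i) Every $T$-irregular digital signal has
$$W\le(1+o(1))\sqrt{2n\ln(Q\sqrt n)}.$$

ii) Every $T$-branching digital signal has
$$W\le(1+o(1))\sqrt{2n\ln(700Q\ln8Q)}.$$

iii) Some digital signal belonging to both classes has
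$$W\ge(1-o(1))\sqrt{2n\ln\{2(Q+1)/3\}}.$$

Consequently the supremum of $W$ is asymptotic to $\sqrt{2n\ln Q}$ over the first class if $\ln n=o(\ln Q)$, and over the second class if $Q\to\infty$.

When $Q\ge n$, the bounds in i) and iii) differ by a factor of at most $\sqrt{3/2}+o(1)$.

The Theorem has a direct reading in terms of precision. In either case where it is exact, the accuracy of the update direction which is necessary and sufficient for stability against all bounded errors, without leakage, is asymptotically

$$\sqrt{\frac{2n\log_2Q}{\ln2}}\approx1.70\sqrt{n\log_2Q}\quad\text{bits}.$$

The standard determinant bound asks for a number of bits of order $n\log_2(nQ)$. These are worst-case figures, and we make no claim that ordinary speech approaches them.

## APPENDIX
## THE CONDITIONS FOR CONVERGENCE

For completeness we record the qualitative conditions, which rest on the classical fact that a finitely valued recurrent sequence is periodic. Call a sequence *degenerate* if it is periodic and is a combination of fewer than $n$ complex exponentials. For a digital signal the following hold.

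1) The input is mixing if and only if the segments in $t\ge0$ on which the signal agrees with a degenerate sequence have bounded length.

2) The ideal filter converges from every starting time and misalignment if and only if the signal does not eventually agree with a degenerate sequence.

A degenerate sequence is annihilated by a fixed nonzero real $n$-vector. This proves necessity in both statements.

For sufficiency take $N=n$ and $T_1=(2Q+1)^n+5n$. The core of a singular segment of length at least $T_1$ contains two equal blocks of $n$ samples. Its extension $\tilde S$ from Section II-D is determined in both directions by any such block, so it is periodic. Its minimal polynomial has degree less than $n$, so it is degenerate.

Under the condition in 1), all sufficiently long segments therefore have full rank. Proposition 1 then gives mixing.

For 2), suppose first that infinitely many segments of length $T_1$ have full rank. By Proposition 1 and (32), each reduces $\|r\|$ by a fixed factor, and by (3) the filter converges. Otherwise all late segments of length $T_1$ are singular. The degenerate sequences belonging to two successive ones agree on at least $2n$ consecutive samples, and hence coincide. The signal then eventually agrees with a single degenerate sequence.
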